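# Nice guys can finish first when character is private: gossip and proof in hierarchical organizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can ethical individuals reach the top of an organization when character is unobservable and any saboteur can imitate them? I study an elimination tournament of Tullock contests with a linear cost of productive effort and large stakes. Willingness to sabotage is private information and sabotage is never punished. Each player carries a record of noisy signals about past conduct, and decides whether to sabotage before seeing the rival's record. A saboteur earns more than an ethical player with the same record. Nevertheless, suppose that the stakes are equal across stages, that records are informative, however faintly, and that the probability of conclusive proof of sabotage is below an explicit threshold. Then, in every symmetric equilibrium, the probability of an ethical winner tends to one as the number of stages grows. With uninformative records it tends to zero. Above the threshold, provided that no signal proves innocence, it stays bounded away from one.

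## 1. Introduction

Promotion contests invite sabotage (Lazear, 1989; Chen, 2003), yet some people refuse to take part in it. Klunover (2020) shows that the refusal can help them. In an interior equilibrium of a four-player elimination tournament, doves (who never sabotage) are more likely to win than hawks (who may). Anticipated sabotage is offset by its victim, so the saboteur is left with its cost. A dove therefore values a place in the final more than a hawk does, and works harder to get there.

That argument requires everyone to know who is a dove. What happens when colleagues have only gossip to go on? A hawk can then do whatever a dove does, and he can also take his rival by surprise. Indeed, a standard lesson of the literature on the evolution of preferences is that a conscience pays only if others can observe it (Frank, 1987; Dekel et al., 2007). I show that this lesson holds for earnings but can fail completely for promotion.

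I keep the Tullock version of Klunover's contest, make types private, and allow any number of stages with a raise at each promotion. Every win adds a signal to the winner's record. A hawk decides whether to sabotage before he sees his rival's record. The stakes are assumed to be large, and the results apply to every symmetric equilibrium, pure or mixed.

At any given record, a hawk earns strictly more than a dove and is at least as likely to be promoted. Yet with equal stakes at all stages, the outcome in a tall hierarchy is as follows.

- If signals are uninformative, the probability that a dove wins tends to zero.
- If signals are informative, and sabotage is conclusively proved with probability below an explicit threshold, it tends to one. This covers all informative signals that never amount to proof, whether they are very noisy or very accurate.
- If proof is more likely than the threshold, and no signal proves innocence, it stays bounded away from one.

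Better detection can therefore produce less ethical leaders. The raises matter as well. With a single large prize, private types reverse Klunover's conclusion under every monitoring technology.

The argument borrows from the theory of reputation. With large stakes, a career resembles the monetary policy game of Barro (1986), in which only surprises pay. The idea that noisy monitoring cannot sustain imitation forever is due to Cripps et al. (2004). Here I need a version with an exponential rate that is uniform over horizons and equilibria, since learning has to outrun the hawks' advantage in promotion. The analysis of strong detection follows Kreps and Wilson (1982) and Milgrom and Roberts (1982). The tension between discipline and selection is familiar from political agency (Fearon, 1999; Kartik et al., 2025), where voters deliberately replace suspect incumbents. Here nobody tries to select doves, and records play no part in the promotion rule.[^1]

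[^1]: Gürtler and Münster (2010) and Ishida (2012) study dynamic tournaments in which early success makes a player a target of sabotage. Daley and Gervais (2018) study how beliefs about an employee's ethics affect wages. For a survey of sabotage, see Chowdhury and Gürtler (2015).

The model is set out in Section 2 and the main results in Section 3. Section 4 establishes existence, Section 5 contains examples and Section 6 concludes.

## 2. The model

There are $2^n$ risk-neutral players in an elimination tournament with stages $t=1,\dots,n$. Each is independently a dove (D) with probability $\lambda\in(0,1)$ and otherwise a hawk (H). Types are private.

In each stage, every surviving hawk first chooses privately whether to play dirty ($a=1$) or not ($a=0$). A dove always has $a=0$. The two players in a match then see each other's records. Finally, they simultaneously choose productive effort $x\ge0$ and, if $a=1$, sabotage $s\ge0$, at cost $x+c(s)$. If $a=0$, then $s=0$. The function $c$ is continuously differentiable and strictly convex, with $c(0)=c'(0)=0$ and $c'(s)\to\infty$.

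The effective effort of player $i$ against player $j$ is $b_i=\max[0,x_i-s_j]$, and $i$ wins with probability

(1) $P(b_i,b_j)=\dfrac{b_i^r}{b_i^r+b_j^r}$,

where $0<r\le1$ and $P(0,0)=1/2$.

The winner of a stage-$t$ match receives a raise $w_t\ge0$, and the loser leaves. Let $\theta=(2-r)/4$, which is each player's payoff in a symmetric contest without sabotage for a unit prize. In the absence of hawks, the stakes would be $v_n=w_n$ and $v_t=w_t+\theta v_{t+1}$. Define

(2) $v=\min_t v_t$ and $\tau=\sum_{t=1}^n 1/v_t$.

A leading case is the pay ladder of Rosen (1986), in which all stakes are equal. There $w_n=v$, $w_t=(1-\theta)v$ for $t<n$, and $\tau=n/v$.

After each win, a signal $z$ from a finite set is drawn from a distribution $\pi_a$, where $a$ is the winner's decision in that stage. A player's *record* $\rho$ in stage $t$ is the sequence of her $t-1$ signals, and $\rho z$ denotes its extension by $z$. Records of length $n$ are *terminal*. A player knows her own record, and observes nothing about a rival except the rival's record.

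Let $Z_0$ be the support of $\pi_0$. A record is *clean* if all its signals belong to $Z_0$, and *exposed* otherwise. A clean record may look very suspicious, but only an exposed one proves sabotage. The probability that dirty play leaves such proof is

$$m=\sum_{z\notin Z_0}\pi_1(z).$$

An *equilibrium* is a symmetric perfect Bayesian equilibrium, possibly mixed. The decision $a$ depends on the player's type and record. Efforts depend also on $a$ and on the rival's record. Beliefs follow Bayes' rule wherever possible, and exposed records are attributed to hawks.

Let $h(\rho)$ be the belief that a player with record $\rho$ is a hawk, $\alpha(\rho)$ the probability that such a hawk plays dirty, and $q(\rho)=h(\rho)\alpha(\rho)$. Let $Q$ be the probability that a dove wins the tournament, and write $\ell(p)=\ln[p/(1-p)]$. Finally, define

(3) $s^*=c'^{-1}(1)$, $\quad c^*=c(s^*)$, $\quad g=s^*-c^*>0$, $\quad m^*=g/c^*$.

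If $c$ is proportional to $s^\beta$, then $m^*=\beta-1$.

Throughout, $r,c,\lambda,\pi_0,\pi_1$ are fixed. Unless stated otherwise, the meaning of "large $v$" and the constants in $O(\cdot)$ depend only on these primitives. In particular, they do not depend on $n$, the pay ladder or the equilibrium. The symbol $\varepsilon$ denotes a function of $v$ such that $\varepsilon\ge1/v$ and $\varepsilon\to0$ as $v\to\infty$.

## 3. Main Results

I begin with a single match. Each player has a privately known *kind*, drawn independently from a finite set, where kinds of probability zero are allowed. A kind specifies $a\in\{0,1\}$ and a stake $v_t+T$ with $|T|\le12s^*$. Let $q$ and $q'$ be the probabilities that the player and her rival have $a=1$, and let $T'$ be the mean of the rival's $T$.

**Lemma 1** *For large $v$, in every equilibrium of the match in which all kinds best respond, a player of kind $(a,T)$ wins with probability*

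(4) $\dfrac12+\dfrac1{v_t}\Big[s^*(a-q)+\dfrac r4(T-T')+O(\varepsilon)\Big]$

*and has expected payoff*

(5) $\theta v_t+\dfrac T2+ga-s^*q-\Big(s^*q'+\dfrac r4T'\Big)+O(\varepsilon)$.

*If two kinds of the same player both have $a=0$, and $T_1\ge T_2$, then their winning probabilities satisfy $0\le p_1-p_2\le(T_1-T_2)/v_t$.*

Proofs are collected in the appendix. By (5), playing dirty yields $g$, while being expected to play dirty costs $s^*$. Fully anticipated sabotage thus loses $c^*$.

The term in parentheses in (5) depends only on the rival. This allows each career to be studied separately. For $\alpha\in[0,1]$, let $\pi_\alpha=\alpha\pi_1+(1-\alpha)\pi_0$ and $\pi_\alpha f(\rho)=\sum_z\pi_\alpha(z)f(\rho z)$.

**Lemma 2** *For large $v$, after subtracting a suitable constant for each stage, the continuation payoffs $u_D$ (on clean records) and $u_H$ (on all records) are $O(1)$ and vanish on terminal records. At every other record they satisfy*

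(6) $u_D=-s^*q+\frac12\pi_0u_D+O(\varepsilon)$,

(7) $u_H=g\alpha-s^*q+\frac12\pi_\alpha u_H+O(\varepsilon)$.

*A hawk's gain from choosing $a=1$ rather than $a=0$ is*

(8) $\Gamma=g+\frac12(\pi_1u_H-\pi_0u_H)+O(\varepsilon)$.

*Averaged over rivals, the probability that type $i\in\{D,H\}$ wins in stage $t$ is*

(9) $p_i(\rho,a)=\dfrac12+\dfrac1{v_t}\Big[s^*(a-q(\rho))+\dfrac r4\pi_au_i(\rho)-\beta_t+O(\varepsilon)\Big]$,

*where $\beta_t=O(1)$ is the same for all players.*

Comparisons at a given record all favor the hawk.

**Lemma 3** *Let $v$ be large.*

*(i) At an exposed record in stage $t$, $\alpha=1$ and $u_H=-c^*(2-2^{t-n})+O(\varepsilon)$.*

*(ii) At a clean record in stage $t$, $u_H>u_D$ and $p_H(\rho,0)\ge p_D(\rho,0)$. If $\alpha(\rho)>0$, then also $p_H(\rho,1)\ge p_D(\rho,0)+s^*/(2v_t)$.*

However, the two types do not hold the same records. Let $E_t^D$ and $E_t^H$ denote averages over the records of the doves and the hawks who reach stage $t$. Define

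$$y_t=s^*\big(E_t^H[\alpha-q]+E_t^D[q]\big),\qquad \bar\alpha_t=E_t^H[\alpha],\qquad d_t=E_t^H[u_H]-E_t^D[u_D].$$

Thus $y_t\ge0$ is the advantage that hawks derive from mistaken identity, $\bar\alpha_t$ is their rate of dirty play, and $d_t$ is their average lead in continuation payoff.

**Lemma 4** *For large $v$,*

(10) $\ell(Q)-\ell(\lambda)=-\displaystyle\sum_{t=1}^n\frac2{v_t}\Big[y_t+\frac r4d_{t+1}+O(\varepsilon)\Big]$,

*where $d_{n+1}=0$ and*

(11) $d_t=y_t-c^*\bar\alpha_t+\frac12d_{t+1}+O(\varepsilon)$.

The main result is the following.

**Proposition 1** *There are positive constants $\bar v$, $\gamma$ and $C$, depending only on $r,c,\lambda,\pi_0,\pi_1$, such that for every $n$, every pay ladder with $v\ge\bar v$ and every equilibrium:*

*(a) If $\pi_0\ne\pi_1$ and $m<m^*$, then $\ell(Q)\ge\ell(\lambda)+\gamma\tau-C/v$.*

*(b) If $\pi_0=\pi_1$, then $\ell(Q)\le\ell(\lambda)-\gamma\tau$.*

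*(c) If $m>m^*$ and $\pi_1(z)>0$ for all $z\in Z_0$, then $Q\le1-\gamma$.*

With equal stakes and a fixed $v\ge\bar v$, it follows that $Q\to1$ in case (a) and $Q\to0$ in case (b), both exponentially in $n$. In case (a), moreover, $Q>\lambda$ as soon as $n>C/\gamma$, a bound that does not depend on the stakes.

To understand the threshold, consider a hawk whom nobody expects to play dirty. By doing so he gains $g$. A merely suspicious signal does him no harm, since it is put down to bad luck. With probability about $m/2$ he wins and is exposed, which costs him about $2c^*$ over the rest of a long career. Imitation of doves therefore cannot last if $g>mc^*$.

Recurring sabotage then has two effects. It reveals types, so that $y_t$ vanishes. It also remains costly, so that $d_t$ becomes negative and hawks try less hard to be promoted. The hawks' total gain from mistaken identity is bounded, whereas the doves' advantage accumulates from stage to stage.

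More can be said above the threshold if proof is the only kind of information. This case includes perfect monitoring.

**Proposition 2** *Suppose that $Z_0$ consists of one signal and $m>m^*$. There is an integer $L$, depending only on the primitives, such that for large $v$, every $n$ and every equilibrium, there is no sabotage on the equilibrium path before the last $L$ stages, and $Q=\lambda+O(1/v)$.*

Such an organization is free of sabotage at all but its highest levels. Its leader, however, is about as likely to be a hawk as a new recruit is.

Finally, the intermediate raises cannot be dispensed with.

**Proposition 3** *Fix $n$ and any $\pi_0,\pi_1$, and let $w_t=0$ for all $t<n$. If the prize $w_n$ is sufficiently large given $n$, then $Q<\lambda$ in every equilibrium.*

## 4. Existence

The results above hold for all equilibria, so it remains to show that there is one. The discontinuity of (1) at zero is harmless, because large stakes keep efforts far from it.

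**Proposition 4** *For large $v$, an equilibrium exists for every $n$ and every pay ladder.*

## 5. Examples

In all three examples the stakes are equal across stages and large.

**Example 1** Let $r=1$ and $c(s)=s^3/12$, as in Klunover's first example. Then $s^*=2$, $c^*=2/3$ and $m^*=2$, so Proposition 1(a) applies to every informative technology.

Suppose that signals reveal $a$ perfectly. If hawks always play dirty in later stages, then by (7) a clean record is worth at most $s^*+O(\varepsilon)$ more than an exposed one. Hence $\Gamma\ge g-s^*/2-O(\varepsilon)>0$, and $\alpha\equiv1$ by backward induction. It follows that $y_1=2$ and $y_t=0$ for $t\ge2$. For fixed $n$, (10) and (11) give

(12) $\ell(Q)-\ell(\lambda)=\dfrac2{3v}\big[n-8+2^{1-n}+o(1)\big]$ as $v\to\infty$.

Hawks are favored with up to seven stages, and doves with eight or more.

**Example 2** Let $c(s)=\frac23s^{3/2}$, so that $m^*=1/2$. Suppose that dirty play is proved with probability $m$ and otherwise leaves no trace. As $n\to\infty$, $Q\to0$ if $m=0$ and $Q\to1$ if $0<m<1/2$. If $m>1/2$, then $Q$ stays within $O(1/v)$ of $\lambda$.

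**Example 3** Suppose that gossip is faint, in the sense that $\eta=\frac12\sum_z|\pi_1(z)-\pi_0(z)|$ lies in $(0,g/s^*)$. Then $m\le\eta<m^*$.

If hawks always play dirty in later stages, then by (7) $u_H$ varies by at most $2s^*+O(\varepsilon)$ across the records of the next stage. Hence $\Gamma\ge g-\eta s^*-O(\varepsilon)>0$, and again $\alpha\equiv1$. By (5), the same comparison holds against each rival separately. In this example it is therefore immaterial whether $a$ is chosen before or after the rival's record is seen.

Equations (10) and (11), together with (A.5) in the appendix, give

(13) $\ell(Q)-\ell(\lambda)=\big(rc^*+O(\varepsilon)\big)\dfrac nv+O\Big(\dfrac1v\Big)$.

To leading order, the long-run rate of selection does not depend on how faint the gossip is.

## 6. Conclusion

In this model, ethical individuals can come to occupy the top of a hierarchy although their character is private and saboteurs earn more. This happens when conduct leaves some trace, proof is not frequent enough to deter sabotage, and the hierarchy is tall in the sense that $\tau$ is large.

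The analysis has limits. Selection in one stage is of order $1/v$, so $Q$ is close to one only in very tall hierarchies, although doves can be favored much sooner. Signals depend on whether a player sabotages and not on how much. The timing of the decision $a$ prevents indifferent hawks from singling out rivals with good records, and I do not know whether it can be dropped in general. The case $m=m^*$ is open, as is the case $m>m^*$ with signals that prove innocence, apart from Proposition 2.

## Appendix

**Proof of Lemma 1:** In this proof write $v$ for $v_t$. All estimates are uniform over kinds and equilibria. The function $\varepsilon$ is then chosen to bound the errors at all stakes above the minimum stake.

*Step 1: efforts are close to $rv/4$.* Optimal actions satisfy $x\le2v$ and $c(s)\le2v$, so $s=o(v)$. Let $X_0=r/4$ and $\phi(X)=P(X,X_0)-X$. The function $\phi$ is strictly concave, with maximum $\theta$ at $X_0$. Let $X$ and $X'$ be the two players' productive efforts divided by $v$.

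By choosing $(x,s)=(vX_0,0)$, every kind can secure
$$v\big[1-EP(X',X_0)-X_0+o(1)\big].$$
The two ex ante payoffs sum to at most $v[1-EX-EX'+o(1)]$. Therefore
$$E\phi(X)+E\phi(X')\ge2\theta-o(1),$$
and $X,X'\to X_0$ in probability. Since $P$ is uniformly continuous on compact sets that exclude the origin, any action with $x\le2v$ and $c(s)\le2v$ yields

(A.1) $v\phi(x/v)-c(s)+o(v)$.

Hence every optimal action of every kind has $x=b_0+o(v)$, where $b_0=rv/4$.

*Step 2: first-order conditions.* Payoffs are smooth in this region. At $(b_0,b_0)$, the partial derivatives of $P$ are
$$P_1=-P_2=1/v,\qquad P_{11}=-4/(rv^2),\qquad P_{12}=0.$$
Nearby, derivatives of order $j$ are $O(v^{-j})$. The marginal benefit of sabotage is thus $1+o(1)$. Since $c'(0)=0$, it follows that $s=as^*+o(1)$.

Let $(x',s')$ be the rival's action. Let $M=o(v)$ be the supremum of $|x-b_0|$ over all optimal actions of both players. Expanding the condition $(v+T)\,EP_1(x-s',x'-s)=1$ gives
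$$T-\frac4r(x-b_0-Es')=O\big((M+1)^2/v\big).$$
Thus $M\le O(1)+o(M+1)$, so $M=O(1)$ and

(A.2) $x=b_0+s^*q'+rT/4+o(1)$.

Likewise $Ex'=b_0+s^*q+rT'/4+o(1)$. The winning probability is
$$p=\tfrac12+\big[(x-Es')-(Ex'-s)\big]/v+O(v^{-2}),$$
which is (4). Substituting into $p(v+T)-x-c(s)$ gives (5).

*Step 3: the last claim.* A kind with $a=0$ solves $W'(x)=1/(v+T)$, where $W(x)=EP(x-s',x')$. On the relevant interval, $W'=(1+o(1))/v$ and $W''=-(4+o(1))/(rv^2)$. The mean value theorem gives $p_1-p_2=(r/4+o(1))(T_1-T_2)/v$. QED

**Proof of Lemma 2:** Write the continuation payoff of type $i$ with record $\rho$ at the start of stage $t$ as $\theta v_t+U_i(\rho)$, and put $U_i=0$ on terminal records. After decision $a$, the stake is $v_t+T$ with $T=\pi_aU_i(\rho)$.

If $|U_i|\le12s^*$ in stage $t+1$, then Lemma 1 applies to every pair of records in stage $t$. By (5), in that stage
$$|U_i|\le6s^*+3s^*+2s^*+O(\varepsilon)\le12s^*.$$
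The bound therefore holds in all stages.

The rival comes from a disjoint part of the bracket, so the distribution of the rival's record is independent of the player's type, record and decision. By the timing, $q'$ and $T'$ depend only on the rival's record. Hence $\kappa_t=E[s^*q'+rT'/4]$ is the same for all players.

Put $K_{n+1}=0$ and $K_t=\kappa_t+K_{t+1}/2$, and let $u_i=U_i+K_t$ in stage $t$. These quantities are bounded. Averaging (5) over rivals gives (6)–(8). Averaging (4) gives (9), with $\beta_t=\frac r4(K_{t+1}+ET')$. QED

**Proof of Lemma 3:** (i) At an exposed record $q=\alpha$, and every extension is exposed. Suppose that the formula for $u_H$ holds in stage $t+1$ with error at most $e=O(\varepsilon)$. For $t=n$ it holds with $e=0$. Then $\Gamma\ge g-e-O(\varepsilon)>0$, so $\alpha=1$. By (7), the formula holds in stage $t$ with error at most $e/2+O(\varepsilon)$. The errors thus remain $O(\varepsilon)$ uniformly.

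(ii) A hawk can copy a dove until the final, where he gains $g-O(\varepsilon)$. Hence $u_H>u_D$. His stake after $a=0$ is therefore at least hers, and the last part of Lemma 1 gives $p_H(\rho,0)\ge p_D(\rho,0)$.

If $\alpha(\rho)>0$, then $\Gamma\ge0$, so $\pi_1u_H\ge\pi_0u_D-2g-O(\varepsilon)$. By (9),
$$v_t\big[p_H(\rho,1)-p_D(\rho,0)\big]\ge s^*-rg/2-O(\varepsilon)\ge s^*/2.\qquad\text{QED}$$

**Proof of Lemma 4:** Let $D(\rho)$ and $H(\rho)$ be the probabilities that a given position in stage $t$ is held by a dove or by a hawk with record $\rho$. Let $D_t$ and $H_t$ be their sums over records. Then $D_t+H_t=1$, $D_1=\lambda$ and $D_{n+1}=Q$. Moreover, $h=H/(D+H)$ wherever the denominator is positive. By symmetry,

(A.3) $D(\rho z)=2p_D(\rho,0)\,\pi_0(z)\,D(\rho)$,

(A.4) $H(\rho z)=2\big[(1-\alpha)p_H(\rho,0)\pi_0(z)+\alpha\,p_H(\rho,1)\pi_1(z)\big]H(\rho)$.

By (9), each factor $2p_i$ lies in $[1/k,k]$ for some $k=1+O(1/v)$. From now on, take $v$ large enough that $k^2\le2$. For bounded $f$, it follows that
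$$E_{t+1}^Df=E_t^D\pi_0f+O(1/v),\qquad E_{t+1}^Hf=E_t^H\pi_\alpha f+O(1/v).$$

Average (6) and (7), and use $g\alpha-s^*q=s^*(\alpha-q)-c^*\alpha$. This gives (11).

Next, sum (A.3) and (A.4), substitute (9) and take logarithms. The term $\beta_t$ cancels, leaving
$$\ln\frac{D_{t+1}}{D_t}-\ln\frac{H_{t+1}}{H_t}=-\frac2{v_t}\Big[y_t+\frac r4d_{t+1}+O(\varepsilon)\Big].$$
Summing over $t$ gives (10). QED

Two auxiliary lemmas describe behavior on either side of the threshold. In their proofs, the constants in $O(\cdot)$ do not depend on $J$ or $\delta$.

**Lemma 5** *Let $m<m^*$. There are $J\ge2$ and $\delta\in(0,1/2)$ such that, for large $v$, every non-terminal record $\rho$ has a non-terminal extension $\rho\sigma$, with $\sigma\in Z_0^j$ and $0\le j<J$, at which $\alpha>\delta$.*

*Proof of Lemma 5:* If $\rho$ is exposed, take $j=0$. Otherwise, suppose that $\alpha\le\delta$ at all these extensions. Let $M_j=\max_{\sigma\in Z_0^j}|u_H(\rho\sigma)|$, with $M_j=0$ once the tournament has ended. By (7),
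$$M_j\le M_{j+1}/2+O(\delta+\varepsilon)\quad\text{for }j<J.$$
Since $M_J=O(1)$, we have $M_1=O(\delta+2^{-J}+\varepsilon)$. By (8) and Lemma 3(i),
$$\Gamma(\rho)\ge g-mc^*-O(\delta+2^{-J}+\varepsilon).$$
This is positive for small $\delta$, large $J$ and large $v$. Thus $\alpha(\rho)=1$, a contradiction. QED

**Lemma 6** *Let $m>m^*$. There are $J\ge2$ and $\delta\in(0,1/2)$ such that, for large $v$, the following holds. If $\rho$ is a clean record in a stage $t\le n-J$, and $q(\rho\sigma)\le\delta$ for all $\sigma\in Z_0^j$ with $1\le j\le J$, then $\alpha(\rho)=0$.*

*Proof of Lemma 6:* Let $N_t$ be the maximum of $\max[0,u_H]$ over the clean records of stage $t$. By (7), Lemma 3(i) and $g-mc^*<0$,
$$N_t\le N_{t+1}/2+O(2^{t-n}+\varepsilon).$$
Hence $N_t=O\big((n-t+1)2^{t-n}+\varepsilon\big)$.

In the other direction, (6) and the hypothesis give, for $z\in Z_0$,
$$u_H(\rho z)\ge u_D(\rho z)\ge-O(\delta+2^{-J}+\varepsilon).$$
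By (8) and Lemma 3(i),
$$\Gamma(\rho)\le g-mc^*+O(\delta+J2^{-J}+\varepsilon).$$
This is negative for small $\delta$, large $J$ and large $v$. QED

**Proof of Proposition 1:** Let $\mu=\min_{z\in Z_0}\pi_0(z)$.

*Part (a).* Fix $J$ and $\delta$ from Lemma 5. For each non-terminal $\rho$, choose a shortest $\sigma$ as in that lemma. At every record passed before $\rho\sigma$ is reached, $\alpha\le\delta<1/2$. Each signal in $\sigma$ therefore has probability at least $\mu/2$ under both $\pi_0$ and $\pi_\alpha$.

*Step 1: sabotage persists.* By (A.4), $H(\rho\sigma)\ge k^{-J}(\mu/2)^JH(\rho)$ and $H_{t+j}\le k^JH_t$ for $j<J$. Different records $\rho$ of stage $t$ have different extensions. Hence, for every $t\le n$,
$$\sum_{j=0}^{n-t}2^{-j}\bar\alpha_{t+j}\ge2^{-J}\delta\,k^{-2J}(\mu/2)^J\ge\delta_1,\qquad\text{where }\delta_1=\delta(\mu/8)^J.$$

*Step 2: types are learned exponentially fast.* Let $A_t=\sum_\rho\sqrt{D(\rho)H(\rho)}$, summed over the records of stage $t$. By (A.3) and (A.4),
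$$\sqrt{D(\rho z)H(\rho z)}\le k\sqrt{D(\rho)H(\rho)}\,\sqrt{\pi_0(z)\pi_{\alpha(\rho)}(z)}.$$

Let $B(\alpha)=\sum_z\sqrt{\pi_0(z)\pi_\alpha(z)}$. This function is concave and $B(0)=1$. Since $\pi_0\ne\pi_1$, the Cauchy–Schwarz inequality gives $B(\alpha)<1$ for $\alpha>0$. Thus $B$ is decreasing.

Consider the process that moves from $\rho$ to $\rho z$ with probability $\sqrt{\pi_0(z)\pi_{\alpha(\rho)}(z)}$ and otherwise stops. Started at $\rho$, it reaches $\rho\sigma$ with probability at least $(\mu/2)^J$, and there it stops with probability at least $1-B(\delta)$. It therefore stops within $J$ steps with probability at least $\delta_2=(\mu/2)^J(1-B(\delta))$. Consequently, as long as the indices are at most $n+1$,
$$A_{t+1}\le kA_t\qquad\text{and}\qquad A_{t+J}\le k^J(1-\delta_2)A_t.$$

Since $\alpha-q\le1-h$ and $q\le h$,
$$y_t\le s^*\Big(\frac1{H_t}+\frac1{D_t}\Big)\sum_{\rho\text{ clean}}\frac{D(\rho)H(\rho)}{D(\rho)+H(\rho)}\le\frac{s^*A_t}{D_tH_t}.$$
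Also $D_tH_t\ge\lambda(1-\lambda)k^{-2t}$. Thus $y_t=O\big(k^{3t}(1-\delta_2)^{t/J}\big)$. The constants $J$ and $\delta_2$ do not depend on $v$, while $k\to1$. For large $v$, therefore,

(A.5) $y_t=O(\chi^t)$, where $\chi=(1-\delta_2)^{1/(2J)}<1$.

*Step 3: summation.* Iterate (11) and apply Steps 1 and 2. For every $t<n$,
$$d_{t+1}\le-c^*\delta_1+O(\chi^t+\varepsilon).$$
The last term of (10) is $O(1/v)$, so
$$\ell(Q)-\ell(\lambda)\ge\sum_{t<n}\frac2{v_t}\Big[\frac{rc^*\delta_1}4-O(\varepsilon)-O(\chi^t)\Big]-O(1/v).$$
For large $v$ the term $O(\varepsilon)$ is at most $rc^*\delta_1/8$, and $\sum_t\chi^t/v_t=O(1/v)$. This proves (a) with $\gamma=rc^*\delta_1/4$.

For the remaining parts, let $\omega(\rho)=H(\rho)/D(\rho)$ on clean records. For $z\in Z_0$,

(A.6) $\dfrac{\omega(\rho z)}{\omega(\rho)}=(1-\alpha)\dfrac{p_H(\rho,0)}{p_D(\rho,0)}+\alpha\,\dfrac{p_H(\rho,1)}{p_D(\rho,0)}\,\dfrac{\pi_1(z)}{\pi_0(z)}$.

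*Part (b).* If $\pi_0=\pi_1$, only clean records occur. Also $\Gamma=g+O(\varepsilon)$, so $\alpha\equiv1$. By Lemma 3(ii), the ratio (A.6) is at least $1+s^*/(2v_t)\ge e^{s^*/(4v_t)}$. Every clean terminal record thus satisfies
$$H(\rho)\ge\frac{1-\lambda}\lambda\,e^{s^*\tau/4}D(\rho).$$
Summing over these records proves (b).

*Part (c).* Fix $J$ and $\delta$ from Lemma 6, and let $\mu_1=\min_{z\in Z_0}\pi_1(z)>0$. The ratio (A.6) is at most $2/\mu$. By Lemma 3(ii), it is at least $\mu_1$, and it is at least 1 when $\alpha=0$.

Let $\omega_0=\delta(\mu/2)^J$. Suppose that $\omega(\rho)\le\omega_0$ in a stage $t\le n-J$. Then $q\le h\le\omega\le\delta$ on all clean extensions by at most $J$ signals. By Lemma 6, $\alpha(\rho)=0$, so $\omega$ does not fall in that stage.

By induction, $\omega\ge\min[(1-\lambda)/\lambda,\ \mu_1\omega_0]$ until at most $J$ stages remain. Every clean terminal record therefore satisfies
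$$H(\rho)\ge\mu_1^J\min[(1-\lambda)/\lambda,\ \mu_1\omega_0]\,D(\rho).$$
Summing bounds $(1-Q)/Q$ away from zero. QED

**Proof of Proposition 2:** There is one clean record in each stage. Write $\alpha_t,q_t,\omega_t$ for the values at that record, and let $\Delta_t=u_H-u_D\ge0$ there. By (A.6),
$$\omega_{t+1}\le k^2(1-m\alpha_t)\,\omega_t.$$
Since $\alpha_n=1$, there is a first stage $t_0$ with $\alpha_{t_0}>0$.

For $t<t_0$, a dove can copy a hawk's effort in stage $t$. The hawk wins with probability at most $2/3$, so $\Delta_t\le\frac23\Delta_{t+1}$. Hence $\sum_{t\le t_0}\Delta_t=O(1)$. By Lemma 1, $0\le p_H-p_D\le\Delta_{t+1}/v$ in these stages. Nobody is exposed before $t_0$, so
$$\omega_{t_0}=\frac{1-\lambda}\lambda\big(1+O(1/v)\big)\qquad\text{and}\qquad D_{t_0}=\lambda+O(1/v).$$

Take $J$ and $\delta$ from Lemma 6. Whenever $\alpha_t>0$ and $t\le n-J$, one of the next $J$ stages has $q>\delta$, and hence $\alpha>\delta$. There are thus stages $t_0<t_1<\dots<t_i$, with gaps of at most $J$, such that $t_i>n-J$ and $q>\delta$ at $t_1,\dots,t_i$. If $i\ge1$, then
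$$\delta<\omega_{t_i}\le\omega_{t_0}\,k^{2Ji}(1-m\delta)^{i-1}.$$
For large $v$, $k^{2J}(1-m\delta)\le1-m\delta/2$. So $i$ is bounded by a constant that depends only on the primitives, and $n-t_0<(i+1)J\le L$ for a suitable $L$. The remaining stages change $D_t$ by a factor between $k^{-L}$ and $k^L$, which gives $Q=\lambda+O(1/v)$. QED

**Proof of Proposition 3:** By (11),
$$y_t+\tfrac r4d_{t+1}=d_t-\theta d_{t+1}+c^*\bar\alpha_t+O(\varepsilon).$$
With a single prize, $\theta/v_t=1/v_{t+1}$ for $t<n$. The sum in (10) therefore telescopes:
$$\ell(Q)-\ell(\lambda)=-\frac{2d_1}{v_1}-\sum_{t=1}^n\frac2{v_t}\big[c^*\bar\alpha_t+O(\varepsilon)\big].$$
All players start with the same record, so $d_1>0$ by Lemma 3(ii). Also $\bar\alpha_n=1$ and $v_t=\theta^{n-t}w_n$. The right-hand side is thus at most $-[2c^*-O(\theta^{-n}\varepsilon)]/w_n$, which is negative for fixed $n$ and large $w_n$. QED

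**Proof of Proposition 4:** First restrict actions in stage $t$ to $x\in[rv_t/8,\,2v_t]$ and $s\in[0,\,rv_t/16]$. Winning probabilities are then continuous and positive.

A symmetric strategy assigns a probability measure on a compact set to each of finitely many decision points. These strategies form a convex set that is compact in the weak topology. Doves reach every clean record with positive probability, so beliefs at clean records are continuous in the strategy. Beliefs at exposed records are constant. Hence the conditional payoff from an action at a decision point, when the strategy is followed elsewhere, is jointly continuous in the action and the strategy.

Map each strategy to the set of strategies that put all weight, at every decision point, on actions that maximize this payoff. This correspondence has a closed graph and nonempty convex values. Such a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point (Glicksberg, 1952). Since the horizon is finite, a fixed point is an equilibrium of the restricted game.

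The proof of Lemma 1 applies to the restricted game, because $(rv_t/4,0)$ is feasible and the optimal actions found in Step 1 are away from the added bounds. The bound $|T|\le12s^*$ then follows as in Lemma 2. An excluded action either has a negative payoff or, by (A.1), is worse than $(rv_t/4,0)$. No deviation at a single decision point is therefore profitable in the original game, and the fixed point is an equilibrium of that game. QED
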